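# Simultaneous approximation within 7/6 on identical machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every instance of non-preemptive scheduling on identical machines has a schedule in which, for all $k$ at once, the $k$ largest loads sum to at most $7/6$ times the least possible value. This schedule is therefore within $7/6$ of optimal for every symmetric norm of the load vector. The best earlier guarantee known to us for an arbitrary number of machines is $1.388$. For fixed $\varepsilon>0$, the ratio $7/6+\varepsilon$ is attained in polynomial time. On three identical machines the best possible ratio is exactly $(\sqrt{313}-5)/12$. For every $m\ge4$ machines it is at least $(\sqrt{307}-8)/9$, and its exact value remains open.

**Keywords.** scheduling; simultaneous approximation ratio; majorization; symmetric norms

## 1 Introduction

The balance of a schedule can be measured by its makespan, by the sum of its squared loads, or in many other ways. These measures disagree already on three identical machines. It is therefore natural to ask how well a single schedule can serve all of them.

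Chandra and Wong (1975) showed that the LPT schedule is within $3/2$ of optimal for every $\ell_p$ norm. Azar and Taub (2004) obtained one schedule with ratio $1.388$ for all norms. This is the best general bound we know of, and it is the one quoted by Gupta, Moondra and Singh (2023). Kumar and Kleinberg (2006) and Goel and Meyerson (2006) studied simultaneous approximation through prefix sums. Wan (2013) examined the resulting worst-case ratio in nine scheduling environments. He showed that it has order $\sqrt m$ on $m$ related or unrelated machines, and that it equals $1$ on identical machines with preemptive or fractional processing. We study the remaining environment, non-preemptive processing on identical machines, denoted by $Pm(NP)$.

An instance $\mathcal I$ consists of $n$ jobs of positive size and $m$ machines. A schedule $S$ assigns each job to one machine, and the *load* $L_i^S$ is the total size assigned to machine $i$. Let $\sigma_k(S)$ be the sum of the $k$ largest loads. Wan's *weak simultaneous approximation ratio* is given by
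$$
s(S)=\max_{T}\max_{1\le k\le m}\frac{\sigma_k(S)}{\sigma_k(T)},
\qquad
WAR(Pm(NP))=\sup_{\mathcal I}\min_S s(S),
$$
where $S$ and $T$ range over the schedules of $\mathcal I$. A schedule with $s(S)\le\alpha$ is an $\alpha$-approximation for every symmetric monotone norm of the load vector (Goel and Meyerson, 2006). The ratio is $1$ for $m\le2$. Table 1 shows our results for larger $m$.

| | earlier upper bound | this paper |
|---|---|---|
| $m=3$ | $\sqrt5-1\approx1.236$ (Wan) | $WAR=\frac{\sqrt{313}-5}{12}\approx1.05765$ |
| $m\ge4$ | $1.388$ (Azar and Taub) | $1.05793<\frac{\sqrt{307}-8}{9}\le WAR\le\frac76$ |

*Table 1: The weak simultaneous approximation ratio of $Pm(NP)$.*

Our schedule is defined by two thresholds. It minimizes the total load above the higher one and, subject to that, the total load above the lower one. The main step is an exchange lemma showing that the first requirement costs little at lower thresholds.

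Expressing prefix sums through thresholds is standard (Ogryczak and Tamir, 2003; Chakrabarty and Swamy, 2019). Our exchanges and weight functions are in the tradition of bin packing analysis (Coffman, Garey and Johnson, 1978). The lower bound for $m=3$ comes from Wan's instance. Our instance for $m\ge4$ is a variant of it, which replaces his bound, tending to $1$ as $m$ grows, by a constant.

Section 2 treats an arbitrary number of identical machines. Section 3 determines the ratio for three machines.

## 2 Any number of identical machines

We name a job by its size, although jobs of equal size remain distinct. The total size of a set $Q$ of jobs is $p(Q)$. If $n<m$, giving each job its own machine yields $s(S)=1$, so we assume $n\ge m$.

We begin with the lower bound. Let $m\ge4$ and $\beta=(\sqrt{307}-8)/9$, so that $\beta(9\beta+16)=27$. Take jobs $3,3,3,4,4,5,5$ and $m-3$ jobs of size $q=9\beta-3\approx6.52$. Consider two schedules, in each of which the unlisted jobs of size $q$ run alone:
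$$
\{3,3,3\},\{4,5\},\{4,5\}
\qquad\text{and}\qquad
\{q,3\},\{3,5\},\{3,5\},\{4,4\}.
$$
The first has $\sigma_1=9$ and the second has $\sigma_3=9\beta+16$. If a job of size $q$ shares its machine in a schedule $S$, then $\sigma_1(S)\ge9\beta$. Otherwise three machines hold the other seven jobs, and $\sigma_3(S)\ge27$. In both cases $s(S)\ge\beta$, so $WAR(Pm(NP))\ge\beta$.

For the upper bound, let $c>0$ be the optimal *machine cover*, that is, the largest possible minimum load. Every schedule has a machine of load at most $c$. Define the *overflow* at a threshold $x$ and its optimum by
$$
E(S,x)=\sum_{i=1}^m(L_i^S-x)^+,\qquad F(x)=\min_S E(S,x).
$$
The function $E(S,\cdot)$ is convex and non-increasing. With $\sigma_0=0$, we have
$$
E(S,x)=\max_{0\le k\le m}\bigl(\sigma_k(S)-kx\bigr),
\qquad
\sigma_k(S)=\min_x\bigl(kx+E(S,x)\bigr). \tag{1}
$$
For $k\ge1$, the last minimum is attained at the $k$-th largest load.

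Say that $S$ *dominates* $T$ if $\sigma_k(S)\le\sigma_k(T)$ for all $k$, strictly for some $k$. By (1), this means that $E(S,x)\le E(T,x)$ for all $x$, strictly for some $x$. Every schedule is undominated or is dominated by an undominated one. Since overflow is a sum over machines, each of the following changes produces a dominating schedule:

- rearranging two machines so that their larger load decreases;
- rearranging three machines so that their largest load decreases and their smallest load does not.

We call such a change an *improvement*.

**Lemma 1.** *Let $\alpha\ge1$. If $E(S,\alpha t)\le\alpha F(t)$ for all $t\ge c$, then $s(S)\le\alpha$.*

*Proof.* All schedules have the same $\sigma_m$. For $k<m$, let $T$ minimize $\sigma_k$, and let $t$ be its $k$-th largest load. Then $T$ maximizes the sum of the $m-k$ smallest loads. This sum is therefore at least $(m-k)c$, and so $t\ge c$. By (1),
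$$
\sigma_k(S)\le k\alpha t+E(S,\alpha t)\le\alpha\bigl(kt+E(T,t)\bigr)=\alpha\sigma_k(T).\qquad\square
$$

**Lemma 2.** *Let $S$ be undominated, with minimum load $\ell\le c$.*

*(a) If a job $q$ lies on a machine of load $L$, then $L-q\le\ell$.*

*(b) If some machine holds exactly two jobs $x\ge y$ with $x+y>3c/2$, then every machine holds a job of size at least $x$ or two jobs of size at least $y$.*

*Proof.* If (a) fails, moving $q$ to a least loaded machine is an improvement.

For (b), let $X$ be the given machine and put $L=x+y$. Suppose that a machine $Y$ violates the conclusion. Call a job *short* if its size is at most $c/2$. By (a), $Y$ has at most two jobs that are not short. Write them as $u\ge v$, using zeros for missing jobs. Then $u<x$ and $v<y$. The load $L_Y$ of $Y$ is less than $L$: it is at most $3c/2$ by (a) if $Y$ has a short job, and it is $u+v$ otherwise.

Put $\{x,v\}$ on $X$ and $\{y,u\}$ on $Y$. Both sets have size less than $L$. Distribute the short jobs of $Y$ between the two machines so as to minimize the larger load $L'$, and let $L''$ be the other load. If $L'<L$, we have an improvement.

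Otherwise the heavier machine holds a short job $w$, and minimality gives $L''\ge L'-w$. Hence
$$
c<L'-w\le L''\le L_Y<L .
$$
In particular, a least loaded machine of $S$ is neither $X$ nor $Y$. Move $w$ to it. The three new loads $L'-w$, $L''$ and $\ell+w$ lie strictly between $\ell$ and $L$, which is again an improvement. $\square$

The next lemma shows that high thresholds cause no conflict.

**Lemma 3.** *If $S$ is undominated and $W\ge3c/2$, then $E(S,W)=F(W)$.*

*Proof.* By Lemma 2(a), each job on a machine of load $L>W$ has size at least $L-c>L/3$. So such a machine holds one or two jobs. If it holds two jobs $x\ge y$, call it a *high pair*. In that case $x\le c\le2W/3$.

Let $U$ be the union, over all high pairs, of the intervals $(W-x,y)$ and $(W-y,x)$. The set $U$ lies in $(W/3,2W/3)$ and is symmetric about $W/2$. Writing $|\cdot|$ for length, define for $\xi\in U$
$$
w_\xi(q)=\mathbf 1[q>\xi]+\mathbf 1[q\ge W-\xi],
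$$
and put
$$
h(q)=\frac12\int_U w_\xi(q)\,d\xi+(q-W)^+=|U\cap(0,q)|+(q-W)^+ .
$$
The function $h$ is 1-Lipschitz.

A set of jobs with total $w_\xi$-weight at least $3$ has size greater than $W$. Indeed, it contains three jobs larger than $W/3$, or else two distinct jobs, one larger than $\xi$ and the other of size at least $W-\xi$. Thus a set of size at most $W$ has total $h$-value at most $|U|$. Shrinking the jobs of a larger set to total size $W$ shows that every set $Q$ has $h$-value at most $|U|+(p(Q)-W)^+$. Summing over the machines of a schedule that is optimal at $W$ gives
$$
\sum_q h(q)\le m|U|+F(W).
$$

Now let $\xi$ lie in one of the two intervals of a high pair $x\ge y$. Then $w_\xi(x)=2$ and $w_\xi(y)\ge1$, and $w_\xi(y)=2$ if $\xi$ lies in both. By Lemma 2(b), every machine of $S$ therefore has $w_\xi$-weight at least $2$ for every $\xi\in U$, and so has $h$-value at least $|U|$. Each interval of a high pair has length $x+y-W$, so the pair has $h$-value at least $|U|+x+y-W$. A single job $q>W$ has $h$-value $|U|+q-W$. Hence $\sum_q h(q)\ge m|U|+E(S,W)$, and the two bounds give $E(S,W)\le F(W)$. $\square$

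From now on, set
$$
\alpha=\tfrac76,\qquad \tau=\alpha c,\qquad H=\alpha^2c .
$$
The following exchange lemma bounds the cost, at a lower threshold, of being optimal at $H$.

**Lemma 4.** *Let $c\le t<\tau$, let $T$ be undominated, and put $\kappa=H/(6H-7t)$. There is a schedule $R$ with $E(R,H)=F(H)$ and*
$$
E(R,t)\le E(T,t)+\kappa\bigl(E(T,t)-E(T,H)\bigr).
$$

*Proof.* Scale so that $t=1$, and put $g=H-c$. Then
$$
\tfrac76<H\le\tfrac{49}{36},\qquad c=\tfrac{36}{49}H,\qquad g=\tfrac{13}{49}H>\max\{\tfrac H4,\tfrac{13}{42}\},\qquad \kappa\ge1 .
$$
We will use the inequalities
$$
\kappa(H-1)\ge\max\{1-\tfrac H2,\ 2-\tfrac{5H}4,\ 3-2H\},
\qquad
\kappa\bigl(\tfrac{44}{49}H-1\bigr)\ge1-c. \tag{2}
$$
After clearing denominators, they state that
$$
8H^2-21H+14,\quad 34H^2-87H+56,\quad 13H^2-33H+21,\quad 260H^2-595H+343
$$
are nonnegative. This holds because the discriminants are $-7$, $-47$, $-3$ and $-2695$.

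Call a job *large* if it exceeds $g$, and *small* otherwise. Let $B_i$ be the set of large jobs on machine $i$ in $T$, and let $b_i=p(B_i)$. By Lemma 2(a), every proper subset of $B_i$ has size at most $c$. Since $3g>c$, the set $B_i$ has at most three jobs. We call machine $i$ the *home* of these jobs.

Fix an order of the large jobs by non-increasing size. Among the assignments of the large jobs alone that minimize the overflow at $H$, choose $A$ so that the 0–1 vector recording which jobs are at home is lexicographically largest. Deleting jobs cannot increase overflow, so $E(A,H)\le F(H)$. Let $A_i$ be the set on machine $i$ in $A$, and let $a_i=p(A_i)$. The choice of $A$ has the following consequence.

> $(*)$ If $q\in B_i\setminus A_i$, $Q\subseteq A_i$ and $p(Q)<q$, then $Q\ne A_i$ and $a_i-p(Q)+q>H$.

To see this, exchange $Q$ with $q$. The machine that held $q$ becomes lighter. If the new load of machine $i$ is at most $H$, the overflow at $H$ does not increase. If $Q=A_i$, both new loads are at most the old load of the machine that held $q$, and again the overflow does not increase. But $q$ comes home and only later jobs can leave home, which contradicts the choice of $A$.

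Call machine $i$ *deficient* if $a_i<\min\{b_i,1\}$. Such a machine has $B_i\setminus A_i\ne\emptyset$, and $A_i$ has at most three jobs because $4g>1$. Put
$$
d_i=\begin{cases}1-a_i&\text{if $i$ is deficient,}\\0&\text{otherwise,}\end{cases}
\qquad e_i=(\min\{b_i,H\}-1)^+ .
$$
The main task is to prove
$$
\sum_i d_i\le\kappa\sum_i e_i. \tag{3}
$$
In the four claims below, machine $i$ is deficient.

**Claim 1.** *We have $a_i>H/2$. If $A_i=\{v\}$ and $v$ is not at home, then $e_i\ge2(H-v)-1$.*

Applying $(*)$ with $Q=\emptyset$ shows that $A_i\neq\emptyset$. If $A_i$ has at least two jobs, then $a_i>2g>H/2$. If $A_i=\{v\}$, then $(*)$ gives $H-v<q\le v$ for all $q\in B_i\setminus A_i$, so $v>H/2$. If moreover $v\notin B_i$, then $B_i$ has at least two such jobs, since $b_i>v$. Both $b_i$ and $H$ then exceed $2(H-v)$.

**Claim 2.** *If $A_i$ has three jobs, then $d_i\le e_i$.*

Let the jobs be $u\le v\le w$. Since $d_i<1-3g<1/14<H-1$, it suffices to prove $b_i>1+d_i$. Note that
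$$
H-a_i+3g>d_i+\tfrac16+\tfrac{13}{14}>1+d_i .
$$
By $(*)$ with $Q=A_i$, the set $B_i$ is not a single job. Three cases remain.

- *$B_i$ has three jobs.* As $b_i>a_i$, some $q\in B_i\setminus A_i$ exceeds $u$. Taking $Q=\{u\}$ gives $q>H-a_i+g$, so $b_i>H-a_i+3g$.
- *$B_i=\{q,q'\}$ with $w<q\le q'$.* Taking $Q=\{w\}$ gives $q>H-(u+v)\ge H-2a_i/3$. Hence $b_i>7/3-4a_i/3=1+4d_i/3$.
- *$B_i=\{q,q'\}$ with $q\le w$.* Then $q'>u+v>2g>1-2g>w$, so $q'\notin A_i$. Taking $Q=\{u,v\}$ gives $q'>H-w>H-a_i+2g$, so $b_i>H-a_i+3g$.

**Claim 3.** *If $A_i$ has at most two jobs, its first job $v$ is at home, and $b_i\le H$, then $d_i\le\kappa e_i$.*

If $A_i\subseteq B_i$, then $(*)$ with $Q=\emptyset$ gives $b_i>H$. So $A_i=\{v,u\}$ with $u\notin B_i$. If $B_i=\{v,q\}$, then $q>u$, and $(*)$ with $Q=\{u\}$ again gives $b_i>H$. Hence $B_i$ consists of $v$ and two jobs outside $A_i$.

Put $r=(c-a_i)^+$. By $(*)$ with $Q=\emptyset$, each of these two jobs exceeds $\max\{g,H-a_i\}=g+r$. Also $v\ge a_i/2\ge(c-r)/2$. Therefore
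$$
e_i\ge b_i-1>\tfrac c2+2g-1+r=\tfrac{44}{49}H-1+r .
$$
Since $d_i\le1-c+r$, the claim follows from (2) and $\kappa\ge1$.

Call a deficient machine *dependent* if it has at most two jobs in $A$ and the first of them is not at home. The home of that job is the machine's *host*.

**Claim 4.** *Let $i$ be dependent, with first job $v$ and host $j$. Then $b_j>H$, the job $v$ is last in $B_j$, and $\emptyset\ne B_j\setminus\{v\}\subseteq A_j$.*

Let $N$ be the set of jobs of $A_j\cap B_j$ that precede $v$. If $N=\emptyset$, interchange the contents of machines $i$ and $j$. If $N\ne\emptyset$ and $p(N)+v\le H$, put $N\cup\{v\}$ on $j$ and the other jobs of $A_i\cup A_j$ on $i$. The new load of $i$ is then at most $a_j$, because $a_i-v\le v\le p(N)$.

In either case the overflow at $H$ does not increase, $v$ comes home, and no earlier job leaves home. This is impossible, so $N\neq\emptyset$ and $p(N)+v>H$. Proper subsets of $B_j$ have size at most $c$, so $N\cup\{v\}=B_j$. This proves the claim.

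By Claim 4, a host $j$ has only one dependent, namely the machine holding the last job of $B_j$. Moreover, $j$ is not itself dependent. Otherwise only one job $x$ of $A_j$ would be at home. Then $B_j=\{x,v\}$ and $x>H/2$, and since the first job of $A_j$ precedes $x$, we would have $a_j\ge2x>H$. Thus the dependents and their hosts form disjoint pairs.

For such a pair $i,j$ we have $e_j=H-1$, and one of the following holds.

- If $j$ is not deficient, then $d_i+d_j<1-H/2$ by Claim 1.
- If $j$ is deficient and $A_i$ has two jobs, then $a_i+a_j>b_j+g>5H/4$. So $d_i+d_j<2-5H/4$.
- If $j$ is deficient and $A_i=\{v\}$, then $a_j\ge v$. So $d_i+d_j\le2-2v\le3-2H+e_i$ by Claim 1.

By (2), in each case $d_i+d_j\le\kappa(e_i+e_j)$.

Now let $i$ be a deficient machine outside these pairs. If $b_i>H$, then $d_i<1-H/2\le\kappa e_i$. Otherwise Claim 2 or Claim 3 gives $d_i\le\kappa e_i$. This proves (3).

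Form a schedule $R_0$ by placing the large jobs as in $A$ and the small jobs as in $T$. A machine that is not deficient has $a_i\ge b_i$ or $a_i\ge1$. Hence the idle time $(1-L_i)^+$ of each machine grows by at most $d_i$ from $T$ to $R_0$. Total idle time and overflow at $1$ differ by a constant of the instance, so
$$
E(R_0,1)\le E(T,1)+\sum_i d_i\le E(T,1)+\kappa\bigl(E(T,1)-E(T,H)\bigr).
$$
The last step uses (3) and $b_i\le L_i^T$.

Finally, while a machine of load above $H$ holds a small job, move that job to a least loaded machine. The receiver ends with load at most $c+g=H$. So each move is an improvement, and no job moves twice. In the resulting schedule $R$, machines of load above $H$ hold only large jobs. Therefore $E(R,H)=E(A,H)\le F(H)$ and $E(R,1)\le E(R_0,1)$. $\square$

We can now define the schedule.

**Two-threshold rule**

1. Keep the schedules that minimize the overflow at $H=\frac{49}{36}c$.
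2. Among these, keep those that minimize the overflow at $\tau=\frac76c$.
3. Output an undominated one.

Step 3 is possible because passing to a dominating schedule increases neither overflow.

**Theorem 5.** *Every output $S$ of the two-threshold rule has $s(S)\le7/6$. Consequently, for every $m\ge4$,*
$$
\frac{\sqrt{307}-8}{9}\le WAR(Pm(NP))\le\frac76 .
$$

*Proof.* The lower bound was shown above. For the upper bound we verify the hypothesis of Lemma 1.

If $t>H$, then $\alpha t>\frac{343}{216}c>\frac32c$. Lemma 3 gives $E(S,\alpha t)=F(\alpha t)\le F(t)$.

If $\tau\le t\le H$, then $E(S,\alpha t)\le E(S,H)=F(H)\le F(t)$.

If $c\le t<\tau$, choose an undominated $T$ with $E(T,t)=F(t)$, and take $R$ and $\kappa$ from Lemma 4. Let $\psi$ be the affine function with $\psi(t)=E(R,t)$ and $\psi(H)=F(H)$. The schedule $R$ survives Step 1, so Step 2 and convexity give
$$
E(S,\tau)\le E(R,\tau)\le\psi(\tau).
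$$
Also $E(S,H)=\psi(H)$. Since $\tau\le\alpha t<H$, convexity gives $E(S,\alpha t)\le\psi(\alpha t)$.

Put $\theta=(H-\alpha t)/(H-t)$, and note that $\theta(1+\kappa)=\alpha$. Using Lemma 4 and $F(H)\le E(T,H)$, we obtain
$$
\begin{aligned}
E(S,\alpha t)&\le\theta E(R,t)+(1-\theta)F(H)\\
&\le E(T,H)+\theta(1+\kappa)\bigl(E(T,t)-E(T,H)\bigr)\\
&\le\alpha E(T,t)=\alpha F(t).\qquad\square
\end{aligned}
$$

The rule solves NP-hard problems, but standard rounding (Hochbaum and Shmoys, 1987; Alon et al., 1998) makes its guarantee efficient up to $\varepsilon$. Approximating the best ratio of a given instance was studied by Goel and Meyerson (2006), and we claim no novelty for this step.

**Corollary 6.** *For every fixed $\varepsilon>0$, a schedule $S$ on identical machines with $s(S)\le7/6+\varepsilon$ can be found in polynomial time, with $m$ part of the input.*

*Proof.* Fix a small $\eta>0$. While at least two machines remain and some job is at least the average load of the remaining instance, set that job aside on its own machine. By Lemma 2(a), every undominated schedule does the same. Scale the final average to $1$. The remaining jobs are at most $1$, so in an undominated schedule the remaining loads are at most $2$.

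Group the remaining jobs $q>\eta$ into classes by $\lfloor q/\eta^2\rfloor$. The *type* of a machine lists how many jobs of each class it holds. There is a constant number of types with at most $2/\eta$ jobs. Enumerate the polynomially many multisets of these types that account for all the jobs in the classes, and realize each one. Then add the jobs $q\le\eta$ one at a time to a least loaded remaining machine. This gives a list of schedules.

Let $T$ be undominated and let $R$ be the listed schedule with the same types. Consider first the remaining machines, and let $\ell$ be their minimum load in $R$. A machine with load above $\ell+\eta$ in $R$ has no job of size at most $\eta$, so its load exceeds that of its counterpart in $T$ by at most $2\eta$. This gives $E(R,x+3\eta)\le E(T,x)$ for $x\ge\ell$. The inequality also holds for $x<\ell$, where $R$ has no idle time and so has optimal overflow. It remains true when the machines set aside are restored. By (1) and $\sigma_k(T)\ge k$, we get $\sigma_k(R)\le(1+3\eta)\sigma_k(T)$ for all $k$.

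Output the listed schedule with the best simultaneous ratio against the list. By Theorem 5, its ratio against all schedules is at most $\frac76(1+3\eta)^2$. $\square$

## 3 Three identical machines

Let $\rho=(\sqrt{313}-5)/12$, so that $2/\rho=\rho+5/6$. The instance of Wan (2013) has jobs $2,2,2,3,3$ and one further job, which we take to be $q=6\rho-2$. (The formula for $r_m$ printed there has $m^3-m^2-m-2$ where its defining equation gives $m^3-m^2-m+2$. We use the corrected value.)

The load vectors $(6,6,q)$ and $(6\rho,5,5)$ are feasible. If $q$ shares its machine, then $\sigma_1\ge6\rho$. Otherwise $\sigma_2\ge12=\rho(6\rho+5)$. Thus $WAR(P3(NP))\ge\rho$. We show that no instance is worse.

**Theorem 7.** $WAR(P3(NP))=(\sqrt{313}-5)/12$.

*Proof.* Let $A$ be an undominated schedule minimizing $\sigma_1$. Scale so that its machines $M_1,M_2,M_3$ have loads $L_1=1\ge L_2=a\ge\ell$. Let $B$ be an undominated schedule minimizing $\sigma_2$, with machines $N_1,N_2,N_3$ of loads $b_1\ge b_2\ge b_3$.

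Suppose that $s(A)>\rho$ and $s(B)>\rho$. Then $b_1+b_2<(1+a)/\rho$ and $b_1>\rho$. It follows that $b_3>\ell$ and
$$
b_2<\frac56-\frac{1-a}{\rho}\le\frac{5a}6. \tag{4}
$$
Comparing total loads gives
$$
\ell<(1+a)\Bigl(\frac2\rho-1\Bigr)-\rho=\Bigl(\rho-\frac16\Bigr)a-\frac16<\frac{3a}4 .
$$

Let $i\in\{1,2\}$. Machine $M_i$ has at least two jobs. Indeed, a job of size between $a$ and $1$ would lie on $N_1$ by (4), and would share that machine because $b_1>1$, contrary to Lemma 2(a). Let $z_i$ be the smallest job of $M_i$ and put $\gamma_i=L_i-\ell$. Lemma 2(a) gives $z_i\ge\gamma_i>L_i/4$, so $M_i$ has two or three jobs.

No subset of $M_3$ has size in $(z_i-\gamma_i,z_i)$, since exchanging it with $z_i$ would be an improvement. Every job of $M_3$ below $z_i$ therefore has size at most
$$
z_i-\gamma_i\le\ell-L_i/2<a/4<\gamma_i .
$$
For both values of $i$, these are exactly the jobs of $M_3$ below $a/4$. Call them *tiny*, and let $D$ be their total size. Their partial sums cannot jump over the excluded interval, so $D\le z_i-\gamma_i$. Equivalently,
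$$
L_i-z_i+D\le\ell\qquad(i=1,2). \tag{5}
$$
Thus a proper subset of $M_1$ or of $M_2$, together with all tiny jobs, has size at most $\ell$. The other jobs of $M_3$ are at least $\max\{z_1,z_2\}>a/4$. By (5) and $\ell<3a/4$, there are one or two of them.

*Case 1: there are two, $u\le v$.* If $M_i$ has three jobs, its largest job $x$ satisfies $x-u\le L_i-3z_i<\gamma_i$. So $x\le u$, since otherwise exchanging $x$ and $u$ is an improvement. If $M_i$ has two jobs, the smaller one is at most $u$.

Give weight $2$ to the larger job of $M_i$ whenever $i\in\{1,2\}$ and $M_i$ has two jobs. Give weight $0$ to tiny jobs and weight $1$ to all other jobs. The total weight is $8$, so some machine of $B$ has weight at most $2$. If it holds a job of weight $2$, its load is at most $\ell$ by (5). Otherwise its load is at most $u+v+D=\ell$. Both possibilities contradict $b_3>\ell$.

*Case 2: there is one, $q=\ell-D$.* By (5), $q\ge L_i-z_i$ for $i=1,2$. Since $b_3>\ell$, the job $q$ shares its machine in $B$ with a job $x$ of some $M_i$, $i\in\{1,2\}$. This machine has load at least $L_i>b_2$, so it is $N_1$.

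The loads of $N_2$ and $N_3$ lie strictly between $\ell$ and $a$. By (5), each of them holds jobs from both $M_1$ and $M_2$. If $N_1$ did so too, (5) would give $b_2+b_3\le2\ell$, which is false. Hence $M_i$ has three jobs, one on each machine of $B$, and $x$ is the only job of $M_1\cup M_2$ on $N_1$.

If $x>z_i$, exchange these two jobs in $B$. The load of $N_1$ decreases, and the other machine ends with load less than $L_i-z_i+x\le q+x\le b_1$. This would be an improvement, so $x=z_i\le1/3$. Therefore
$$
b_2\ge\frac{1+a-1/3}{2}=\frac56-\frac{1-a}2\ge\frac56-\frac{1-a}\rho ,
$$
contrary to (4). Hence $\min\{s(A),s(B)\}\le\rho$. $\square$
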